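# A design-free threshold for spurious optima in variational grouped regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate ascent variational inference (CAVI) for a grouped shrinkage prior climbs a nonconcave objective, as does maximum likelihood for variance components. We determine, up to a constant factor, how many groups these objectives can have before spurious optima appear. The coefficients are random with unknown group variances. The design is arbitrary, except that its norm and the fitted variances lie in a polynomial range. Let $\nu$ be the shape parameter of the prior at the origin, with $\nu=1$ for the grouped horseshoe and $\nu=0$ for the likelihood. If the number of groups $G$ is at most $c(\nu+1)\log n$, then with high probability every fixed point is close to the truth in Fisher distance. When the variances are well identified, the fixed point is unique and CAVI converges to it from every start. With $24(\nu+1)\log n$ groups, both conclusions can fail. Raising $\nu$ to order $G\log n$ changes one constant in the algorithm and removes spurious fixed points for polynomially many groups. With this choice, $G+1$ runs of CAVI select no inactive group, and they select every group detected by any test of level $\exp(-G^2\log^3 n)$.

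## 1 Introduction

Suppose that a response vector $y\in\mathbb R^n$ is regressed on $G$ groups of predictors:
$$y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad X_g\in\mathbb R^{n\times p_g}.\tag{1}$$
A block $X_g$ may hold the levels of a factor, a spline basis for one covariate, or the genes in one pathway. Such blocks can be large and strongly collinear, and the total dimension $p=\sum_g p_g$ can exceed $n$.

Bayesian methods for (1) give each group its own prior variance. Yu and Dang (2026) combine the grouped horseshoe prior (Xu et al., 2016) with CAVI and with the penalized credible regions of Bondell and Reich (2012). They ask whether the variational output can be trusted for selection, and how many cycles are needed. They obtain consistency after two cycles when group sizes are bounded, $p=o(n)$, and the design is well conditioned. In that regime the prior is asymptotically negligible, so it hardly matters where the variational scales go. Outside it, the scales determine the answer, and they are found by local ascent on a nonconcave evidence lower bound (ELBO).

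The same difficulty has a long history in linear mixed models. After the coefficients are optimized out, the ELBO is a penalized version of the variance components likelihood of Hartley and Rao (1967). Classical asymptotics provide a consistent root of the likelihood equations (Miller, 1977; Jiang, 1996). Monotone algorithms converge to some stationary point (Zhou et al., 2019). The two need not coincide, since the likelihood can be multimodal (Gross et al., 2012; Henn and Hodges, 2014). We know of no result that excludes spurious stationary points for general designs from a single response vector.

This paper makes three contributions.

(i) We show that the threshold for spurious optima is $G\asymp(\nu+1)\log n$. Below it, every fixed point is accurate for every design, and identifiability makes it unique. Above it, a nearly orthogonal design has a local maximum that discards the only active group. In particular, the threshold is of order $\log n$ for maximum likelihood and for the grouped horseshoe.

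(ii) We show that a prior with $\nu\asymp G\log n$ gives an explicit error bound of order $G^2\log n$ after polynomially many cycles. The bound involves neither $p$ nor any lower eigenvalue of the design.

(iii) We use these results to select groups from a highest density region, without an elliptical approximation. The resulting selector matches every test of sufficiently small level, on every design.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the guarantees, Section 5 presents the multimodal design, and Section 6 discusses limitations. Complete proofs are in supplementary sections A to F.

## 2 Problem setup

Write $X=(X_1,\dots,X_G)$. An intercept or other fixed effects can be removed by passing to orthonormal contrasts. Then $n$ denotes the number of contrasts, and the likelihood becomes the restricted likelihood (REML). Theorems 1 to 3 remain valid after this step.

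### 2.1 Grouped horseshoe prior

The working model has $\epsilon\sim N(0,\sigma^2I)$ and
$$\beta_g\mid\sigma^2,b_g\sim N(0,\tau\sigma^2b_g^{-1}I),\quad b_g\mid c_g\sim\mathrm{Ga}(\tfrac12,c_g),\quad c_g\sim\mathrm{Ga}(\tfrac\nu2,1),\quad\sigma^2\sim\mathrm{InvGa}(r,s),\tag{2}$$
with $\tau$ fixed. The value $\nu=1$ gives the grouped horseshoe in the form of Neville et al. (2014). General $\nu$ gives a member of the family of Armagan et al. (2011). The density of a group's prior standard deviation behaves like $x^{\nu-1}$ near zero, so a large $\nu$ keeps it away from the boundary. Chung et al. (2013) proposed priors of this kind to prevent zero variance estimates.

### 2.2 Variance components

For $\theta=(\theta_0,\dots,\theta_G)$, put
$$V_\theta=\theta_0I+\sum_{g=1}^G\theta_gX_gX_g^\top,\qquad L(\theta)=\log\det V_\theta+y^\top V_\theta^{-1}y .$$
Thus $-L/2$ is the Gaussian log-likelihood up to a constant. Fix $M\ge10$, as large as desired. We work on the convex set
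$$\Theta_n=\{\theta:\ n^{-2M}\le\theta_0\le n^{2M},\ \ 0\le\theta_g\le n^M\theta_0\ \text{ for } g\ge1\}.$$
A *stationary point of the likelihood* is a $\theta\in\Theta_n$ with $\langle\nabla L(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta_n$. This includes all roots of the likelihood equations in $\Theta_n$ and all local maxima on its boundary.

### 2.3 Group penalized credible regions

When $p>n$, a group can be detectable even though its coefficients cannot be estimated. We therefore place the credible region on the variances. Under a flat prior on $\Theta_n$, the highest density regions are the sublevel sets $\mathcal S$ of $L$. The grouped sparsity criterion of Yu and Dang becomes
$$\text{minimize }\sum_{g=1}^G\sqrt{p_g}\,I\{\theta_g\ne0\}\quad\text{subject to }\theta\in\mathcal S.\tag{3}$$
Neither the objective nor the region is convex in general.

## 3 Coordinate ascent variational inference

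Take the mean-field family $q(\beta)q(\sigma^2)q(b)q(c)$. Set $\gamma_g=\tau/\mathbb E_qb_g$ and $\theta_0=1/\mathbb E_q\sigma^{-2}$. Let $\Gamma$ be block diagonal with blocks $\gamma_gI_{p_g}$, and put
$$\Sigma=(X^\top X+\Gamma^{-1})^{-1},\qquad\mu=\Sigma X^\top y,\qquad\theta_0(\gamma)=\frac{2s+y^\top(I+X\Gamma X^\top)^{-1}y}{n+2r}.$$
One cycle sets $q(\beta)=N(\mu,\theta_0(\gamma)\Sigma)$ and replaces $\gamma$ by $\gamma^+$, where
$$\gamma_g^*=\frac1{p_g+1}\Big\{\frac{\|\mu_g\|^2}{\theta_0(\gamma)}+\operatorname{tr}\Sigma_{gg}+\frac{(\nu+1)\tau\gamma_g}{\tau+\gamma_g}\Big\},\qquad\gamma_g^+=\min(\gamma_g^*,n^M).\tag{4}$$
Here $q(\beta)$ and $q(\sigma^2)$ are updated jointly. For $\nu=1$, the fixed points below the cap $n^M$ are those of the algorithm of Yu and Dang at the given $\tau$.

We identify $\gamma$ with $\theta(\gamma)=\theta_0(\gamma)\,(1,\gamma_1,\dots,\gamma_G)$. We stop at the first *terminal point*, meaning a point with
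$$(p_g+1)\,|\gamma_g^+/\gamma_g-1|\le\tfrac12\quad\text{for all }g.\tag{5}$$
Every fixed point is terminal.

### 3.1 Variational grouped penalized credible region

Let $\widehat\theta$ be a terminal point for the full model. Let $\widehat\theta^{(-g)}$ be a terminal point for the model without group $g$, with its $g$th entry set to zero. For a threshold $R_n$, define
$$\mathcal S=\{\theta\in\Theta_n:L(\theta)\le L(\widehat\theta)+R_n\},\qquad\widehat{\mathcal A}=\{g:\widehat\theta^{(-g)}\notin\mathcal S\}.\tag{6}$$
This rule is useful only if local ascent is reliable, because a run that stops at a poor local optimum can produce a false selection. We must therefore find out for which designs, starting values and priors such optima exist.

## 4 Theoretical justification

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,C_0,C_1$ depend only on $M$, and $n$ is always taken large enough. "With high probability" means with probability tending to one, uniformly under the stated assumptions.

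Let $\theta^0$ be the true variances and $V^0=V_{\theta^0}$. Put
$$z=(V^0)^{-1/2}y,\qquad W_\theta=(V^0)^{-1/2}V_\theta(V^0)^{-1/2},\qquad A_\theta=W_\theta^{-1}.$$
The map $h\mapsto W_h$ is linear on $\mathbb R^{G+1}$. If $a_1,\dots,a_n$ are the eigenvalues of $A_\theta$, our loss is
$$D(\theta)=\sum_{i=1}^n\frac{(a_i-1)^2}{a_i+1}.$$
Near $\theta^0$ it agrees to second order with $(\theta-\theta^0)^\top\mathcal I(\theta-\theta^0)$, where $\mathcal I$ is the Gaussian Fisher information of the whole sample. Thus $D$ counts squared standard errors. Misestimating the covariance by a constant factor gives $D\asymp n$.

The closest earlier result is that of Zwiernik et al. (2017) on linear covariance models. They show that the log-likelihood is concave on a region containing both the truth and the global maximum, provided that the number of independent replicates of $y$ exceeds a multiple of its dimension. We have one replicate. Variational guarantees for sparse regression typically concern the global optimum (Bai et al., 2020) or assume a nearly optimal ELBO (Huang et al., 2026). General convergence theorems for CAVI (Bhattacharya et al., 2025; Caprio et al., 2026) rest on contraction conditions, which cannot hold globally for the design in Section 5.

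The idea of controlling all stationary points through one gradient inequality appears in Loh and Wainwright (2015) and Mei et al. (2018). In our problem the gradient need not concentrate, and this failure is what produces the threshold.

Our assumptions are as follows.

- **(B1)** *Design.* $X$ is deterministic, $\|X\|^2\le n^M$, and $1\le G\le n$.
- **(B2)** *True model.* In (1), $\beta_g=(\theta_g^0)^{1/2}\xi_g$ and $\epsilon=(\theta_0^0)^{1/2}\xi_0$, where $M^{-1}\le\theta_0^0\le M$ and $0\le\theta_g^0\le M$. The entries $\xi_{gj}$ are independent with mean zero and variance one. They have densities bounded by $M$ and satisfy $\mathbb E\exp(\xi_{gj}^2/M^2)\le2$.
- **(B3)** *Prior.* $\nu\ge1$, $\nu G\le n$, $M^{-1}\le\tau\le n^M$, $0<r\le M$, and $M^{-1}\le s\le n$. We put $B=(s+\nu G)^2/s$.
- **(B4)** *Identifiability.* $\|W_h\|_F^2\ge\iota_n\max(\|W_h\|^2,\|h\|_\infty^2)$ for all $h\in\mathbb R^{G+1}$.

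(B1) allows any group sizes and any collinearity, including nested or identical groups. (B2) is the random effects model, with active set $\mathcal A^0=\{g\ge1:\theta_g^0>0\}$. It differs from the fixed-coefficient setting of Yu and Dang, but the variances $\theta^0$ are not drawn from a prior. In (B3), we have $B\ge4\nu G$, with equality at $s=\nu G$.

Among the guarantees, only Theorem 2 uses (B4). If all $\theta_g^0\ge M^{-1}$, then $\|W_h\|\le M\|h\|_\infty$, so (B4) holds with $\iota_n=2\lambda_{\min}(\mathcal I)/M^2$.

To treat the likelihood at the same time, we write "$\nu=0$" for the case without a prior. In that case (B3) is dropped and $B=G$. A *solution* means a terminal point of CAVI if $\nu\ge1$, and a stationary point of the likelihood if $\nu=0$.

**Theorem 1.** *Assume (B1) to (B3). There is a constant $C$, and for each $\eta\in(0,1)$ a constant $c=c(M,\eta)>0$, with the following property. Suppose that either*

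*(a) $G\le c(\nu+1)\log n$ and $B\le n^c$, in which case set $\Delta_n=n^\eta$; or*

*(b) $\nu\ge CG\log n$, in which case set $\Delta_n=CB$.*

*Then, with high probability, every solution $\theta$ satisfies*
$$D(\theta)+\|(A_\theta-I)z\|^2\le\Delta_n,\qquad L(\theta)\le L(\theta^0)+C\Delta_n\log n.\tag{7}$$
*On the same event, if $\nu\ge1$, CAVI reaches a terminal point within $C(\max_gp_g)\,n\log n$ cycles from every start in $[n^{-M},n^M]^G$.*

*Outline of proof.* The derivative of $L$ in the direction $\theta-\theta^0$ has mean $\|A_\theta-I\|_F^2$. It can vanish far from $\theta^0$ only if $V_\theta$ greatly understates the variance in some directions while $y$ happens to be nearly orthogonal to them. The prior forces the number of such directions to be at least of order $\nu+1$. We reduce the possible sets of directions to a deterministic list of length $e^{O(G)}$. Each has probability $n^{-\Omega(\nu+1)}$. See supplementary sections A to C.

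Case (a) covers the likelihood and the grouped horseshoe up to $G\asymp\log n$. Case (b), with $\nu\asymp G\log n$ and $s=\nu G$, gives $\Delta_n\asymp G^2\log n$. The second term in (7) controls the vector $V_\theta^{-1}y$, from which the predictors $\mu_g=\theta_gX_g^\top V_\theta^{-1}y$ are formed.

**Theorem 2.** *In the setting of Theorem 1, assume also (B4) with $\iota_n/\Delta_n\to\infty$. With high probability the following hold.*

*If $\nu\ge1$, CAVI has exactly one fixed point. It maximizes the ELBO subject to $\gamma_g\le n^M$, and the iteration (4) converges to it from every start in $(0,n^M]^G$.*

*If $\nu=0$, the likelihood has exactly one stationary point in $\Theta_n$.*

*In both cases this point satisfies $D(\theta)=O_p(B)$.*

*Outline of proof.* Theorem 1 confines all solutions to a convex set on which the objective is strictly convex. See supplementary section D.

For example, take any mixed model satisfying (B1) and (B2), with a fixed number of variance components that are bounded away from zero. If $\lambda_{\min}(\mathcal I)$ grows like any power of $n$, then the likelihood has a single stationary point in $\Theta_n$. For the likelihood, and for the horseshoe with $s\asymp G$, Theorem 2 gives the parametric rate $O_p(G)$.

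For the next result, let $\mathbb P_\theta$ and $f_\theta$ denote the law and density of $N(0,V_\theta)$, and let $\Theta_{n,g}=\{\theta\in\Theta_n:\theta_g=0\}$.

**Theorem 3.** *In the setting of Theorem 1, let $\nu\ge1$, let the $\xi_{gj}$ be Gaussian, and let $R_n/(\Delta_n\log n)\to\infty$. Let $\phi_1,\dots,\phi_G$ be any tests, possibly depending on $\theta^0$, such that*
$$\sup_{\theta\in\Theta_{n,g}}\mathbb P_\theta(\phi_g=1)\le e^{-R_n}.$$
*Then, with high probability, $\theta^0\in\mathcal S$ and*
$$\{g:\phi_g=1\}\subseteq\widehat{\mathcal A}\subseteq\mathcal A^0.$$
*The left side may be enlarged by every $g$ with $\sup_{\theta\in\Theta_{n,g}}\int(f_\theta f_{\theta^0})^{1/2}\le e^{-R_n}$. If the enlarged set equals $\mathcal A^0$, then every minimizer in (3) has active set $\widehat{\mathcal A}=\mathcal A^0$.*

*Outline of proof.* Theorem 1 also applies to the runs that omit an inactive group, which excludes false selections. A change of measure gives the comparison with the tests. See supplementary section E.

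In case (b), with $\nu\asymp G\log n$ and $s=\nu G$, one may take $R_n=G^2\log^3n$. Rule (6) is then selection consistent whenever any family of tests at level $e^{-R_n}$ is, however costly those tests are to compute.

## 5 A multimodal design

We now show that the bound on $G$ in Theorem 1(a) has the right order. Put
$$m=\lceil2\nu\rceil+1,\qquad k=\lceil4\log_2n\rceil,\qquad G=1+2mk,\qquad d=\lfloor n/(G\log n)\rfloor.$$
Then $G\le24(\nu+1)\log n$. The rows of the design are of three kinds.

- *Private rows.* Each group has $d$ rows of its own. It also has $d$ columns, equal to the coordinate vectors of those rows.
- *Coupling rows.* There are $m$ blocks of $k+1$ rows. In each block, call the coordinate vectors $e_0,\dots,e_k$. Group 1 receives the two further columns $n^3e_0$ and $n^4(e_1+\dots+e_k)$. Each of the other $2mk$ groups receives one of the columns $e_j\pm2^{-j}e_0$, $1\le j\le k$, from one block, so that each such column is used once.
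- *Noise rows.* All remaining rows of $X$ are zero.

The truth is Gaussian, with $\theta_0^0=\theta_1^0=1$ and all other variances zero. Apart from $O(G)$ rows, this is a balanced orthogonal layout.

**Theorem 4.** *Let $\nu=0$, or let (B3) hold with $\nu\le n^{1/4}$ and $s=o(n)$. The model above satisfies (B1), (B2), and (B4) with $\iota_n=d/72$. With high probability, the log-likelihood (if $\nu=0$) or the ELBO (if $\nu\ge1$) has a local maximizer $\theta\in\Theta_n$ such that:*

1. *the only active group has $\theta_1<n^{-4}$;*
2. *half of the inactive groups have $\theta_g\ge n^6$;*
3. *$D(\theta)\ge n/(3\log n)$, and the objective is at least $n/2$ below its maximum.*

*If $\nu\ge1$, this point is a fixed point of CAVI.*

*Outline of proof.* In each coupling block, the sign choices produce $2^k$ hyperplanes, and one of them passes very close to the data. Switching on the corresponding groups explains the block without group 1. Switching group 1 back on then costs more in log-determinant than the prior can repay. See supplementary section F.

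## 6 Conclusion

Whether local ascent is reliable on all designs depends on the number of groups relative to the behaviour of the prior at the origin. Group size, collinearity and the ratio $p/n$ do not enter the threshold. This gives a global justification for grouped horseshoe CAVI, maximum likelihood and REML with up to logarithmically many groups. It also shows how to change the prior when there are more.

The results have limits. They require random coefficients and fitted variances in a polynomial range. The bound in Theorem 1(b) is informative only when $G^2\log n$ is small compared with $n$, so it does not cover $G>n$. Theorem 4 exhibits a bad fixed point but does not show that a particular default start reaches it. The sharp constant in the threshold remains open, as does reducing $G^2$ to $G$ without assuming identifiability.

## References

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* 1.

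Armagan, A., Dunson, D. B., Clyde, M. (2011). Generalized beta mixtures of Gaussians. *NeurIPS*.

Bai, J., Song, Q., Cheng, G. (2020). Nearly optimal variational inference for high dimensional regression with shrinkage priors. arXiv:2010.12887.

Bhattacharya, A., Pati, D., Yang, Y. (2025). On the convergence of coordinate ascent variational inference. *Ann. Statist.* 53.

Bondell, H. D., Reich, B. J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. *JASA* 107.

Caprio, R., Corenflos, A., Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

Chung, Y., Rabe-Hesketh, S., Dorie, V., Gelman, A., Liu, J. (2013). A nondegenerate penalized likelihood estimator for variance parameters in multilevel models. *Psychometrika* 78.

Gross, E., Drton, M., Petrović, S. (2012). Maximum likelihood degree of variance component models. *Electron. J. Stat.* 6.

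Hartley, H. O., Rao, J. N. K. (1967). Maximum-likelihood estimation for the mixed analysis of variance model. *Biometrika* 54.

Henn, L., Hodges, J. S. (2014). Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *Int. Stat. Rev.* 82.

Huang, Q., Zhang, H., Zhang, H. (2026). A structured variational Bayes method for sparse linear regression: theory and computation. arXiv:2612.04907.

Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. *Ann. Statist.* 24.

Loh, P.-L., Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity. *JMLR* 16.

Mei, S., Bai, Y., Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Miller, J. J. (1977). Asymptotic properties of maximum likelihood estimates in the mixed model of the analysis of variance. *Ann. Statist.* 5.

Neville, S. E., Ormerod, J. T., Wand, M. P. (2014). Mean field variational Bayes for continuous sparse signal shrinkage: pitfalls and remedies. *Electron. J. Stat.* 8.

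Palmer, J., Wipf, D., Kreutz-Delgado, K., Rao, B. (2005). Variational EM algorithms for non-Gaussian latent variable models. *NeurIPS*.

Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.

Xu, Z., Schmidt, D. F., Makalic, E., Qian, G., Hopper, J. L. (2016). Bayesian grouped horseshoe regression with application to additive models. *AI 2016*.

Yu, W., Dang, K.-D. (2026). Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585.

Zhou, H., Hu, L., Zhou, J., Lange, K. (2019). MM algorithms for variance components models. *J. Comput. Graph. Statist.* 28.

Zwiernik, P., Uhler, C., Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B* 79.

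# Supplementary material

## A Properties of the CAVI updates

The reduction of a variational objective to a penalized marginal likelihood is familiar from sparse Bayesian learning (Palmer et al., 2005). We need the following form. With $\gamma_g=\theta_g/\theta_0$, put $\mathcal L=L+P$, where
$$P(\theta)=2r\log\theta_0+\frac{2s}{\theta_0}+\sum_{g=1}^G\{(\nu+1)\log(\tau+\gamma_g)-\nu\log\gamma_g\}.$$
For $\nu=0$, put $P=0$.

**Lemma 1.** *Let $\nu\ge1$. Up to a constant, $-\mathcal L/2$ is the ELBO maximized over $q(\beta)$ and $q(c)$. For fixed $\gamma$, the only critical point of $\mathcal L$ in $\theta_0$ is its minimizer $\theta_0(\gamma)$. At $\theta(\gamma)$,*
$$\lambda_g:=\frac{\partial\mathcal L}{\partial\log\gamma_g}=(p_g+1)\Big(1-\frac{\gamma_g^*}{\gamma_g}\Big).$$
*With $\varphi(t)=t-1-\log t$,*
$$\mathcal L(\theta(\gamma))-\mathcal L(\theta(\gamma^+))\ge\sum_g(p_g+1)\,\varphi(\gamma_g^+/\gamma_g).\tag{8}$$

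*Proof.* By conjugacy, $q(\sigma^2)$, $q(b_g)$ and $q(c_g)$ have shapes $r+(n+p)/2$, $(p_g+1)/2$ and $(\nu+1)/2$. Write $\bar c_g=\mathbb E_qc_g$. Up to a constant, $-2\,\mathrm{ELBO}$ equals
$$\begin{aligned}\mathcal F={}&(n+p+2r)\log\theta_0+\theta_0^{-1}\Big\{2s+\mathbb E_q\|y-X\beta\|^2+\sum_g\gamma_g^{-1}\mathbb E_q\|\beta_g\|^2\Big\}-\log\det\operatorname{Var}_q\beta\\&+\sum_g\{(p_g+1)\log\gamma_g+2\bar c_g(1+\tau/\gamma_g)-(\nu+1)\log\bar c_g\}.\end{aligned}$$
For given $(\theta_0,\gamma)$, the minimizers are $q(\beta)=N(\mu,\theta_0\Sigma)$ and $2\bar c_g=(\nu+1)/(1+\tau/\gamma_g)$. Substitute them and use $\det(X^\top X+\Gamma^{-1})\det\Gamma=\det(I+X\Gamma X^\top)$. The result is $\mathcal L$ plus a constant. The statement about $\theta_0$ follows by differentiation.

With all other arguments frozen, $\mathcal F$ depends on $\gamma_g$ through $t\mapsto(p_g+1)(\log t+\gamma_g^*/t)$. Up to the constant, $\mathcal F$ majorizes $\mathcal L$ and touches it at the current point, which gives $\lambda_g$. Moving to $\gamma_g^+$ lowers this term by
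$$(p_g+1)\{\gamma_g^*(1/\gamma_g-1/\gamma_g^+)-\log(\gamma_g^+/\gamma_g)\}.$$
This equals $(p_g+1)\varphi(\gamma_g^+/\gamma_g)$ if the cap is inactive. It is at least as large if $\gamma_g\le\gamma_g^+<\gamma_g^*$. ∎

Define
$$\Psi(\theta)=\langle\nabla L(\theta),\theta-\theta^0\rangle=z^\top(A^2-A)z-\operatorname{tr}(A-I),\qquad A=A_\theta.$$
Its mean is $\|A-I\|_F^2$. This reflects the linear form of the likelihood equations used by Anderson (1973). We also write $\Psi(A)$ and $D(A)$ for the same expressions at any positive definite $A$.

**Lemma 2.** *Every solution satisfies*
$$\Psi(\theta)+\tfrac\nu2\|A_\theta\|\le C_0B.\tag{9}$$
*So does $\widehat\theta^{(-g)}$ for every $g\notin\mathcal A^0$.*

*Proof.* For $\nu=0$, stationarity and $\theta^0\in\Theta_n$ give $\Psi\le0$.

Let $\nu\ge1$, and put $\rho_g=\theta_g^0/\theta_g$. In the direction $\theta-\theta^0$, the derivatives of $\log\theta_0$ and $\log\gamma_g$ are $1-\rho_0$ and $\rho_0-\rho_g$. By Lemma 1,
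$$\Psi=(1-\rho_0)\Big(\frac{2s\rho_0}{\theta_0^0}-2r\Big)+\sum_{g\ge1}(\rho_0-\rho_g)\Big\{\lambda_g+\nu-\frac{(\nu+1)\gamma_g}{\tau+\gamma_g}\Big\}.$$
Note that $\rho_g\gamma_g=\rho_0\theta_g^0/\theta_0^0\le M^2\rho_0$.

If the cap is inactive, (5) gives $|\lambda_g|\le1/2$. If it is active, then $\lambda_g<0$ and (5) gives $\gamma_g\ge n^M/2$, so $\rho_g\le\rho_0$. In both cases $(\rho_0-\rho_g)\lambda_g\le(\rho_0+\rho_g)/2$. Hence the $g$th summand is at most $C\nu\rho_0-\nu\rho_g/2$, and
$$\Psi+\frac\nu2\sum_{g\ge0}\rho_g\le C(s+\nu G)\rho_0-\frac{2s}M\rho_0^2\le C_0B.$$
Finally, $V^0\preceq(\max_g\rho_g)V_\theta$ gives $\|A_\theta\|\le\max_g\rho_g$.

An omitted inactive group has $\theta_g=\theta_g^0=0$. The same argument applies with that group left out of all sums. ∎

## B Primer to proofs

Under (B2), $z=U\xi$, where $\xi$ collects the $\xi_{gj}$ and $UU^\top=I$. This remains true after passing to contrasts. We use three published facts. For a fixed symmetric matrix $Q$, a fixed vector $w$, and $t>0$,
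$$\mathbb P\{|z^\top Qz-\operatorname{tr}Q|>C(\sqrt t\|Q\|_F+t\|Q\|)\}\le2e^{-t},\qquad\mathbb P\{|w^\top z|>C\sqrt t\|w\|\}\le2e^{-t}.\tag{10}$$
These are the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian Hoeffding inequality. For fixed orthonormal $v_1,\dots,v_k$, the vector $(v_i^\top z)_{i\le k}$ has density at most $C^k$ (Rudelson and Vershynin, 2015, Theorem 1.1). Hence
$$\mathbb P\{\max_i|v_i^\top z|\le t\}\le(Ct)^k.\tag{11}$$

Put $\kappa=n^{5M}$. By (B1) and (B2), $\kappa^{-1}I\preceq W_\theta\preceq\kappa I$ on $\Theta_n$.

We work throughout on the event $\|z\|\le n$, whose probability is at least $1-1/n$. On it,
$$2s/(n+2r)\le\theta_0(\gamma)\le2+2Mn^{M+1},$$
so all CAVI iterates lie in $\Theta_n$.

The matrices $W_\theta$ lie in a linear space of dimension at most $G+1$. By the volume bound, every subset of $\Theta_n$ therefore contains a *net* of at most $(3\kappa^6)^{G+1}$ points that approximates $W_\theta$ within $\kappa^{-5}$ in operator norm. A point $\theta$ and its approximant $\theta'$ satisfy
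$$\|A_\theta-A_{\theta'}\|_F\le\kappa^{-2},\qquad|L(\theta)-L(\theta')|\le1.$$
Set $H=C_1G\log n$, with $C_1$ large. In particular, nets have at most $e^H$ points.

Let $A\wedge\ell$ denote $A$ with its eigenvalues truncated at $\ell$. Let $\mathcal M$ consist of all $A_\theta\wedge\ell$ with $\theta\in\Theta_n$ and integer $1\le\ell\le\lceil\kappa\rceil$. It contains every $A_\theta$. Define
$$F(t)=t-1+\frac{(t-1)^2}{2(t+1)},\qquad t\ge0.$$
Then $F(1)=0$ and $|F'|\le3/2$.

**Lemma 3.** *Let $\mathcal V$ be a deterministic set of at most $n^{G+2}$ unit vectors. With high probability:*

*(i) $|z^\top F(A)z-\operatorname{tr}F(A)|\le\sqrt H\|F(A)\|_F+H(1+\|F(A)\|)$ for all $A\in\mathcal M$;*

*(ii) $|w^\top z|\le\sqrt H(\|w\|+\kappa^{-1})$ for all $w=\ell(\ell I+A_\theta)^{-1}v$ with $\theta\in\Theta_n$, $v\in\mathcal V$ and integer $1\le\ell\le\lceil\kappa\rceil$.*

*Proof.* With $\theta$ restricted to a net, there are $\exp\{O(G\log n)\}$ cases. By (10) and a union bound, both inequalities hold there without the terms $H\cdot1$ and $\kappa^{-1}$.

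A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Indeed, in terms of the two eigendecompositions,
$$\|F(A)-F(A')\|_F^2=\sum_{i,j}\{F(a_i)-F(a_j')\}^2(u_i^\top u_j')^2.$$
Passing from a net point to a general point thus changes $F(A_\theta\wedge\ell)$ by at most $2\kappa^{-2}$, and $w$ by at most $\kappa^{-2}$. Since $\|z\|\le n$, the extra terms absorb these errors. ∎

## C Accuracy of all solutions

**Lemma 4.** *On the event of Lemma 3, every $A\in\mathcal M$ satisfies, with $a=\max(1,\|A\|)$,*
$$\Psi(A)\ge\tfrac12\|(A-I)z\|^2+\tfrac14D(A)-7aH.$$

*Proof.* We have $t^2-t\ge\frac12(t-1)^2+F(t)$ and $\operatorname{tr}F(A)=\operatorname{tr}(A-I)+D(A)/2$. Since $|F(t)|\le\frac32|t-1|$, we also have $\|F(A)\|\le\frac32a$ and $\|F(A)\|_F^2\le\frac92aD(A)$. Lemma 3(i) gives
$$\Psi(A)\ge\tfrac12\|(A-I)z\|^2+\tfrac12D(A)-\{\tfrac92aHD(A)\}^{1/2}-\tfrac52aH.$$
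The square root is at most $\frac14D(A)+\frac92aH$. ∎

The term $7aH$ is the only obstruction. A large $\nu$ absorbs it through (9). For small $\nu$ we must instead show that $a$ is not large.

**Lemma 5.** *For $\delta\in(0,1)$ there is $c=c(M,\delta)>0$ with the following property. If $G\le c(\nu+1)\log n$ and $B\le n^c$, then with high probability every $\theta\in\Theta_n$ satisfying (9) has $\|A_\theta\|\le n^\delta$.*

*Proof.* Put $\omega=n^{\delta/40}$ and $k=\max(1,\lceil\nu/4\rceil)$, so that $k\ge(\nu+1)/5$. Take $c\le\delta/100$. Since $G\le B$, we then have $H\le\omega$ and $C_0B\le\omega$.

*Step 1: a short deterministic list of directions.* Write $W_\theta=\sum_{g\ge0}\theta_gJ_g$ with $J_g\succeq0$. Each number $\theta_g\|J_g\|$ is at most $\kappa$. Round it down to the set $\{0\}\cup\{\kappa^{-2}\omega^j:j\ge0\}$, and call the corresponding parameter $\bar\theta$. If $J_g=0$, take $\bar\theta_g=0$. Then
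$$W_{\bar\theta}\preceq W_\theta\preceq\omega W_{\bar\theta}+\kappa^{-1}I.\tag{12}$$
There are at most $K^{G+1}$ values of $\bar\theta$, where $K=2+600M/\delta$ does not depend on $n$.

For each $\bar\theta$, fix orthonormal eigenvectors $v_1,\dots,v_k$ belonging to the $k$ smallest eigenvalues of $W_{\bar\theta}$. Let $\mathcal V$ collect all these vectors, and work on the event of Lemma 3. Suppose that $\theta$ satisfies (9) and that $a=\|A\|>n^\delta$, where $A=A_\theta$.

*Step 2: at least $k$ eigenvalues of $A$ are large.* Put $\ell=\lfloor a/(56H)\rfloor\ge1$, and let $N\ge1$ be the number of eigenvalues of $A$ above $\ell$. The function $t^2-t$ increases on $[1,\infty)$. Lemma 4, applied to $A\wedge\ell$, therefore gives
$$\Psi(A)\ge\Psi(A\wedge\ell)-Na\ge-a/8-Na.$$
Together with (9) and $C_0B\le a/8$, this yields $N\ge\nu/2-1/4$. For $\nu\ge1$ this is at least $\nu/4$. Hence $N\ge k$ in all cases.

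So $W_\theta$ has $k$ eigenvalues at most $1/\ell\le112H/a$. By the first inequality in (12), so does $W_{\bar\theta}$. By the second, and since $a\le\kappa$,
$$v_i^\top W_\theta v_i\le113\,\omega H/a,\qquad i\le k.\tag{13}$$

*Step 3: the data are nearly orthogonal to these directions.* Put $x=(A-I)z$. Lemma 4 and (9) give $\|x\|^2\le16aH$.

Let $\ell'=\lceil\sqrt a\rceil$ and $w=\ell'(\ell'I+A)^{-1}v_i$. Since $\ell'^2/(\ell'+t)^2\le\ell'/t$, (13) gives
$$\|w\|^2\le\ell'\,v_i^\top W_\theta v_i\le226\,\omega Ha^{-1/2}.$$
From $v_i=(I+A/\ell')w$ we obtain
$$v_i^\top z=(1+1/\ell')\,w^\top z+w^\top x/\ell'.$$
Lemma 3(ii) now implies
$$|v_i^\top z|\le6\sqrt H\|w\|+2\sqrt H\kappa^{-1}\le C\omega^{3/2}n^{-\delta/4}\le n^{-\delta/5},\qquad i\le k.$$

*Step 4: union bound.* By (11), the probability that this occurs for some $\bar\theta$ is at most $K^{G+1}(Cn^{-\delta/5})^k$. We have $G+1\le10ck\log n$. Choose $c$ so that also $10c\log K\le\delta/10$. The probability is then at most $(Cn^{-\delta/10})^k$, which tends to zero. ∎

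### Proof of Theorem 1

We prove (7) for every $\theta\in\Theta_n$ satisfying (9). By Lemma 2, this covers all solutions. Put $x=(A_\theta-I)z$.

In case (b), take $C$ large enough that $\nu\ge14H$. Lemma 4 and (9) give
$$\tfrac12\|x\|^2+\tfrac14D(\theta)\le C_0B+7H\le(C_0+1)B.$$
In case (a), apply Lemma 5 with $\delta=\eta/2$. The same left side is at most $C_0B+7n^\delta H\le n^\eta/4$. This proves the first bound in (7). Note that $\Delta_n\ge\max(B,H)$ in both cases.

For $t\ge\kappa^{-1}$ we have
$$\varphi(t)\le6(\log\kappa)\frac{(t-1)^2}{t+1}.$$
For $t\ge1/2$ this follows from $\varphi(t)\le(t-1)^2/t$. For $t<1/2$ it follows from $\varphi(t)\le\log\kappa$. Therefore
$$L(\theta)-L(\theta^0)=\sum_i\varphi(a_i)+\Psi(\theta)-\|x\|^2\le6D(\theta)\log\kappa+C_0B,$$
which is the second bound.

It remains to count cycles. Up to a constant,
$$\mathcal L(\theta(\gamma))=(n+2r)\log\theta_0(\gamma)+\log\det(I+X\Gamma X^\top)+\sum_g\{(\nu+1)\log(\tau+\gamma_g)-\nu\log\gamma_g\}.$$
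This is at least $-Cn\log n$ everywhere, and at most $Cn\log n$ on $[n^{-M},n^M]^G$. We have $\varphi(1\pm u)\ge u^2/3$ for $0\le u\le1/2$, and $\varphi$ increases away from 1. By (8), every cycle that violates (5) lowers $\mathcal L$ by at least $1/\{12(\max_gp_g+1)\}$. The bound follows. ∎

## D Proof of Theorem 2

Let
$$\mathcal U=\{\theta\in\Theta_n:\|W_{\theta-\theta^0}\|_F^2\le3\Delta_n\}.$$
This set is convex. By (B4), $\|W_\theta-I\|=o(1)$ and $\|\theta-\theta^0\|_\infty=o(1)$ uniformly on $\mathcal U$. Hence $D(\theta)=(\frac12+o(1))\|W_{\theta-\theta^0}\|_F^2$ there.

Along a segment starting at $\theta^0$, every eigenvalue of $A_\theta$ moves monotonically away from 1, so $D$ is nondecreasing. Thus $D>\Delta_n$ on $\Theta_n\setminus\mathcal U$. By Theorem 1, all solutions lie in $\mathcal U$.

*Convexity.* Let $\theta\in\mathcal U$, $A=A_\theta$, and $E=W_h$ with $\|E\|_F=1$. Then
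$$\nabla^2L(\theta)[h,h]=2z^\top Qz-\operatorname{tr}(AEAE),\qquad Q=AEAEA\succeq0.$$
Both $\operatorname{tr}Q$ and $\operatorname{tr}(AEAE)$ equal $1+o(1)$. By (B4), $\|Q\|\le2/\iota_n$, and so $\|Q\|_F^2\le4/\iota_n$.

Apply (10) on the product of a net of $\mathcal U$ and an $n^{-3}$-net of the unit sphere of matrices $E$. The product has $e^{O(H)}$ points, and the approximation error is $o(1)$ because $\|z\|\le n$. Since $H/\iota_n\to0$, with high probability $z^\top Qz=1+o(1)$ uniformly. Consequently
$$\nabla^2L(\theta)[h,h]\ge\tfrac34\|W_h\|_F^2\quad\text{on }\mathcal U.\tag{14}$$

For $\nu\ge1$, write
$$P=(2r-G)\log\theta_0+2s/\theta_0+\sum_g\{(\nu+1)\log(\tau\theta_0+\theta_g)-\nu\log\theta_g\}.$$
The only concave terms are $2r\log\theta_0$ and the terms $(\nu+1)\log(\tau\theta_0+\theta_g)$. On $\mathcal U$, their second derivatives sum to at least $-C\nu G\|h\|_\infty^2$. By (B4) this is $-o(1)\|W_h\|_F^2$. So $\mathcal L$ is strictly convex on the part of $\mathcal U$ where it is finite.

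*Uniqueness.* At a fixed point, either $\lambda_g=0$, or $\lambda_g<0$ and $\gamma_g=n^M$. For every $\theta'\in\Theta_n$, it follows that
$$\langle\nabla\mathcal L(\theta),\theta-\theta'\rangle=\frac{\theta_0'}{\theta_0}\sum_g\Big(1-\frac{\gamma_g'}{\gamma_g}\Big)\lambda_g\le0.$$
For $\nu=0$, the left side is nonpositive by the definition of stationarity. A strictly convex function has at most one such point in $\mathcal U$.

*Existence and convergence.* For $\nu=0$, a minimizer exists because $\Theta_n$ is compact. For $\nu\ge1$, $\mathcal L(\theta(\gamma))\to\infty$ as any $\gamma_g\to0$, so its sublevel sets in $(0,n^M]^G$ are compact. A global minimizer therefore exists, and by (8) it is a fixed point.

Every trajectory stays in a compact sublevel set, and (8) gives $\gamma_g^+/\gamma_g\to1$ along it. By continuity, every limit point is a fixed point. The trajectory thus converges to the unique one.

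*Rate.* Let $h=\theta-\theta^0$ at this point. By (14) and (9),
$$\tfrac34\|W_h\|_F^2\le\langle\nabla L(\theta)-\nabla L(\theta^0),h\rangle\le C_0B+z^\top W_hz-\operatorname{tr}W_h.$$
Expand $W_h$ in a fixed Frobenius-orthonormal basis $E_0,\dots,E_G$. By (10), each $z^\top E_iz-\operatorname{tr}E_i$ has bounded second moment. The Cauchy–Schwarz inequality gives $z^\top W_hz-\operatorname{tr}W_h=O_p(\sqrt G)\|W_h\|_F$. Hence $D(\theta)=O_p(B+G)=O_p(B)$. ∎

## E Proof of Theorem 3

The likelihood ratio $\exp[\{L(\theta^0)-L(\theta)\}/2]$ has mean one. Markov's inequality on a net shows that, with high probability,
$$\min_{\Theta_n}L\ge L(\theta^0)-4H-1\ge L(\theta^0)-R_n/4.$$
By Lemma 2 and the proof of Theorem 1, with high probability $L\le L(\theta^0)+R_n/4$ at $\widehat\theta$ and at every $\widehat\theta^{(-g)}$ with $g\notin\mathcal A^0$. These two bounds give $\theta^0\in\mathcal S$ and $\widehat{\mathcal A}\subseteq\mathcal A^0$.

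On the same event, suppose that $\mathcal S$ meets $\Theta_{n,g}$. Then some point $\theta'$ of a fixed net of $\Theta_{n,g}$ has $L(\theta')\le L(\theta^0)+3R_n/2$. In other words, the event
$$\mathcal E_{\theta'}=\{f_{\theta^0}(y)\le e^{3R_n/4}f_{\theta'}(y)\}$$
occurs. A change of measure gives
$$\mathbb P_{\theta^0}(\mathcal E_{\theta'},\ \phi_g=1)\le e^{3R_n/4}\,\mathbb P_{\theta'}(\phi_g=1)\le e^{-R_n/4}.$$
If $g$ satisfies the affinity condition of the theorem, then
$$\mathbb P_{\theta^0}(\mathcal E_{\theta'})\le e^{3R_n/8}\int(f_{\theta'}f_{\theta^0})^{1/2}\le e^{-R_n/4}.$$
Summing over groups and net points gives at most $2Ge^{H-R_n/4}\to0$.

So, with high probability, $\mathcal S$ is disjoint from $\Theta_{n,g}$ for every $g$ in the enlarged set. All these groups belong to $\widehat{\mathcal A}$. If they make up $\mathcal A^0$, then the active set of every point of $\mathcal S$ contains $\mathcal A^0$. Since $\theta^0\in\mathcal S$, every minimizer in (3) has active set exactly $\mathcal A^0$. ∎

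## F Proof of Theorem 4

*The assumptions.* We have $\sum_{g\ge2}X_gX_g^\top\preceq2I$ and $\|X\|^2\le2+kn^8$. So (B1) holds, and (B2) is immediate. Since $V^0=I+X_1X_1^\top$, we get $\|W_h\|\le3\|h\|_\infty$. The noise rows and the private rows of group $g$ give
$$\|W_h\|_F^2\ge\tfrac d4\{h_0^2+(h_0+h_g)^2\}.$$
Thus $\|W_h\|_F^2\ge\frac d8\|h\|_\infty^2$, and (B4) holds with $\iota_n=d/72$. Note also that $d\gg\nu+\log^2n$, and that all but $o(n)$ rows are noise rows.

*The data.* In a coupling block,
$$y_0=n^3\zeta+\epsilon_0,\qquad y_j=n^4\zeta'+\epsilon_j\quad(1\le j\le k),$$
with independent standard normal variables on the right. With high probability, all of the following hold:

- in every block, these variables are at most $\log n$ in absolute value, and $|\zeta'|\ge2n^{-1/2}$;
- the mean square $S_g$ of $y$ over the private rows of each group is at most 3;
- the mean square of $y$ over the noise rows is $1+o(1)$.

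Then $n^{7/2}\le|y_j|\le2n^4\log n$ for $j\ge1$, and $|y_0|\le n^4|\zeta'|$.

Every number in $[-1,1]$ is within $2^{-k}\le n^{-4}$ of $\sum_{j\le k}t_j2^{-j}$ for some signs $t_j$. In each block, choose the signs for the number $y_0/(n^4\zeta')$, and put $x_j=e_j+t_j2^{-j}e_0$. The response in the block can then be written as
$$y=\sum_{j=1}^ky_jx_j+\varrho e_0,\qquad|\varrho|\le2\log n.\tag{15}$$
Call the group that owns $x_j$ *chosen*, and write $\alpha_j$ for its variance. Half of the inactive groups are chosen.

*A box.* Let $\mathcal B\subset\Theta_n$ be defined by
$$\theta_0\in[\tfrac12,2],\qquad\theta_1\in[0,n^{-4}],\qquad\alpha_j\in\Big[\frac{y_j^2}{2d},\frac{2y_j^2}d\Big],$$
and $\theta_g\in[0,4]$ for all other groups. We show that a minimizer of $\mathcal L$ over $\mathcal B$ lies on no face except possibly those where a variance is zero.

*A coupling block.* The covariance matrix is block diagonal. On a coupling block it equals
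$$V=\sum_j\alpha_jx_jx_j^\top+N,$$
where $N$ collects the noise, group 1, and the groups not chosen. On $\mathcal B$ we have $\|N\|\le2kn^4$.

Write $\|u\|_V^2=u^\top Vu$. Put $u=V^{-1}y$ and $u^*=\sum_j(y_j/\alpha_j)e_j$. Since $kd\le n$,
$$\|u^*\|_N^2\le2kn^4\cdot4kd^2n^{-7}\le8/n.$$
By (15), $V(u-u^*)=\varrho e_0-Nu^*$. Using $V\succeq N$ and $V\succeq(\theta_0+n^6\theta_1)e_0e_0^\top$, we obtain
$$\|u-u^*\|_V\le|\varrho|(\theta_0+n^6\theta_1)^{-1/2}+\|u^*\|_N.$$
Therefore
$$\|u\|_N\le\chi,\qquad\Big|\sqrt{\alpha_j}\,x_j^\top u-\frac{y_j}{\sqrt{\alpha_j}}\Big|\le\chi,\qquad\chi=\frac{2\log n}{\sqrt{\theta_0+n^6\theta_1}}+\frac6{\sqrt n}.\tag{16}$$
Here $\chi\le3\log n$ throughout $\mathcal B$, and $\chi=o(1)$ when $\theta_1=n^{-4}$.

*Contributions to the gradient.* Let $K_g$ be the restriction of $X_gX_g^\top$ to the block, with $K_0=I$. The block contributes
$$\theta_g\operatorname{tr}(V^{-1}K_g)-\theta_gu^\top K_gu$$
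to $\theta_g\partial_gL$. The first term lies between 0 and the rank of $K_g$. By (16), the second is at most $\chi^2$ for every component of $N$, and equals $y_j^2/\alpha_j+o(d)$ for a chosen group.

The private rows of a group $g\ge1$ contribute
$$\frac{d\,\theta_g}{\theta_0+\theta_g}\Big(1-\frac{S_g}{\theta_0+\theta_g}\Big)$$
to $\theta_g\partial_gL$, and $O(d)$ to $\theta_0\partial_0L$. The penalty satisfies $\theta_g\partial_gP\in[-\nu,1]$ for $g\ge1$, and $\theta_0\partial_0P=o(n)$.

*The faces.* There are four cases.

1. For the noise variance, $\theta_0\partial_0\mathcal L=n(1-1/\theta_0)+o(n)$. This is negative at $\theta_0=1/2$ and positive at $\theta_0=2$.

2. For a chosen group, $\alpha_j\,\partial\mathcal L/\partial\alpha_j=d-y_j^2/\alpha_j+o(d)$. This is negative on the lower face and positive on the upper face.

3. For any other inactive group, at $\theta_g=4$ we have $\theta_g\partial_g\mathcal L\ge2d/9-9\log^2n-\nu>0$.

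4. Let $\theta_1=n^{-4}$. The vector $v=e_0-\sum_jt_j2^{-j}e_j$ is orthogonal to every $x_j$. Hence $v^\top Vv\le\theta_1v^\top K_1v+14$, while $\theta_1v^\top K_1v\ge n^2$. Since $V^{-1}\succeq vv^\top/(v^\top Vv)$,
$$\theta_1\operatorname{tr}(V^{-1}K_1)\ge1-14n^{-2}.$$
On this face $\chi=o(1)$, and the private rows contribute $o(1)$. Summing over the $m\ge2\nu+1$ blocks gives $\theta_1\partial_1\mathcal L\ge m(1-o(1))-\nu>0$.

A minimizer $\theta$ over $\mathcal B$ is thus a local minimizer on the nonnegative orthant. If $\nu\ge1$, the penalty is infinite when a group variance vanishes. Then $\theta$ is interior, its gradient is zero, and Lemma 1 shows that it is a fixed point. Statements 1 and 2 follow from the definition of $\mathcal B$ and case 4.

*Size of the error.* The chosen groups have $mkd=(\frac12-o(1))n/\log n$ private rows. Each of these rows gives an eigenvalue of $A_\theta$ at most $n^{-6}$. Hence $D(\theta)\ge n/(3\log n)$.

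Each of these rows also adds on average at least $6\log n-3$ to $L(\theta)-L(\theta^0)$. The other private rows, the coupling rows and the noise rows add at least $-O(Gd)$, $-O(G\log^2n)$ and $-o(n)$, respectively. Thus $L(\theta)\ge L(\theta^0)+2n$.

Finally, let $\theta'$ be $\theta^0$ with its zero entries replaced by $1/n$. Then $V^0\preceq V_{\theta'}\preceq(1+2/n)V^0$, so $L(\theta')\le L(\theta^0)+2$. Also $P(\theta')-P(\theta)\le o(n)$. Hence $\mathcal L(\theta)-\mathcal L(\theta')\ge n$, which proves statement 3. ∎
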